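# Gradient Flow Clusters Token Embeddings from $N\ln N$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow on the embeddings of $N$ tokens whose interactions depend only on a hidden partition. Buchholz (2024) showed that order $N^2\ln^2N$ samples keep the embeddings of each class together. He asked whether order $N\ln N$ samples suffice, and whether his result for slot-wise linear models extends to standard initializations. We answer both questions affirmatively. The cluster structure is locally stable with $(1+\varepsilon)\kappa^{-1}N\ln N$ samples, for an explicit constant $\kappa$. For analytic models, the flow then converges to a perfectly clustered exact solution, and the constant $\kappa^{-1}$ cannot be improved in general. For slot-wise linear models with weight decay, order $N\ln N$ samples produce clustering from any bounded initialization that is independent of the data.

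## 1 Introduction

Language models represent tokens by learned vectors, and tokens that play the same role tend to receive similar vectors. This happens although each token is seen in only a tiny fraction of its possible contexts.

Buchholz [1] proposed a model of this effect in which the label of a tuple of tokens depends only on their hidden classes. Order $N\ln N$ samples identify the classes. However, the main results of [1], Theorems 4 and 5 on gradient flow, need order $N^2\ln^2N$ samples, so that every pair of tokens from different slots is observed together. The loss arises when a Euclidean estimate for all embeddings is used to control a single one.

In matrix and tensor completion, this difficulty is usually handled by leave-one-out arguments. They give sample sizes $N\operatorname{polylog}N$ for gradient descent on matrices [2], including from small initialization [3], and $N^{3/2}\operatorname{polylog}N$ for third-order tensors with spectral initialization [4]. Recent work sharpens the matrix bounds [5] and allows nonlinear link functions [6]. Generic low-rank tensors are determined by $(1+o(1))N\ln N$ entries [7], but that result does not concern an algorithm.

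Leave-one-out arguments need trajectories trained on nearly equal datasets to stay close. In the present model the class means can be unstable, so this property is unavailable. We instead show that all such trajectories stay near polynomially many points.

Our contributions are as follows.

- We reduce the sample size in the stability theorem [1, Theorem 4] to $(1+\varepsilon)\kappa^{-1}N\ln N$.
- For analytic models, we prove convergence to an exact solution, which [1] leaves open. We give a matching lower bound for locally affine models.
- We reduce the sample size in the clustering theorem [1, Theorem 5] to order $N\ln N$ and remove its small-initialization assumption.

**Notation.** We write $[N]=\{1,\dots,N\}$ and use $|\cdot|$ for the Euclidean and operator norms. For a family $x=(x_a)$ of vectors, $|x|_\infty=\max_a|x_a|$ and $|x|_N=|x|/\sqrt N$.

## 2 Setting

We use the model of [1], with $I,K,D$ fixed and $N$ large. There are $I$ slots with $N$ tokens each, and $V=[I]\times[N]$ is the set of all tokens. A map $\Pi_i:[N]\to[K]$ divides slot $i$ into classes. As in [1, Assumption 1], all class sizes lie in $[N/(2K),2N/K]$.

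A *sample* $e=(e_1,\dots,e_I)$ contains one token from each slot. Its *type* $\Pi e\in[K]^I$ lists their classes, and its label is $g(\Pi e)\in\mathbb R$. The dataset $\mathcal D$ consists of $S$ independent uniform samples, and $\sum_e$ denotes the sum over $\mathcal D$. Set
$$d=S/N,\qquad \zeta=\sqrt{N\ln N/S}.$$

Token $a$ has an embedding $v_a\in\mathbb R^D$. The prediction for $e$ is $\hat f(v_e)$, where $v_e=(v_{e_1},\dots,v_{e_I})$. With $\ell_{\mathbf k}=\frac12(\hat f-g(\mathbf k))^2$, the loss and the flow are
$$\mathcal L(v)=\frac1S\sum_e\ell_{\Pi e}(v_e),\qquad \dot v=-G(v)-\lambda v,\qquad G=N\nabla\mathcal L. \tag{1}$$
The energy $\mathcal L+\frac\lambda2|v|_N^2$ is nonincreasing. The initialization is fixed before the data are drawn.

Let $w=(w(i,k))\in\mathbb R^{IKD}$ be the class means of $v$. Write $v=\bar w+\delta$, where $\bar w$ assigns to each token the mean of its class. For a type $\mathbf k$, put $w_{\mathbf k}=(w(1,k_1),\dots,w(I,k_I))$ and $r_{\mathbf k}(w)=\hat f(w_{\mathbf k})-g(\mathbf k)$. The quantities of interest are
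$$\delta_{\max}=|\delta|_\infty,\qquad r_{\max}=\max_{\mathbf k}|r_{\mathbf k}(w)|.$$

## 3 Analysis of the Gradient Flow

**Assumptions.** A uniform sample containing a given token of class $k_i$ in slot $i$ has type $\mathbf k$ with probability $p_i(\mathbf k)=\prod_{j\ne i}(|\Pi_j^{-1}(k_j)|/N)$.

**Definition 1.** For $\gamma\ge0$, let
$$\kappa_\gamma(w)=\min_{i,\,k,\,|u|=1}\ \sum_{\mathbf k:\,k_i=k}p_i(\mathbf k)\,\mathbf 1\big\{|\langle u,\nabla_i\hat f(w_{\mathbf k})\rangle|>\gamma\big\},$$
where $\nabla_i$ is the gradient in slot $i$.

This is the smallest fraction of contexts that detect a displacement of one token.

**Assumption 1.** The function $\hat f$ is $C^2$. For some $r_0,\gamma,\kappa>0$, the set $W=\{w:r_{\max}(w)\le r_0\}$ is bounded and $\kappa_\gamma\ge\kappa$ on $W$.

Assumptions 1–4 of [1] imply this, where we read Assumption 4 as a boundedness condition, as its accompanying text does. Indeed, Assumption 3 there says that $K^{I-1}$ numbers $\langle u,\nabla_i\hat f(w_{\mathbf k})\rangle^2$ sum to at least $\omega_0$. We may therefore take $\gamma=\frac12(\omega_0K^{1-I})^{1/2}$ and $\kappa=\min p_i(\mathbf k)\ge(2K)^{1-I}$.

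**Results.** We begin with stability.

**Theorem 1.** *Let Assumption 1 hold and fix $\varepsilon>0$. There are $\rho_0,C,N_0>0$, depending only on $I,K,D,\hat f,g,r_0,\gamma,\varepsilon$, with the following property. Suppose that $N\ge N_0$,*
$$S\ge(1+\varepsilon)\,\kappa^{-1}N\ln N, \tag{2}$$
*and $\delta_{\max}(0)+r_{\max}(0)+\sqrt\lambda\le\rho$ for some $\rho\in[1/N,\rho_0]$. Then, with probability at least $1-N^{-\varepsilon/2}$,*
$$\sup_{t\ge0}\big(\delta_{\max}(t)+r_{\max}(t)\big)\le C\rho,\qquad
\limsup_{t\to\infty}\delta_{\max}(t)\le C\sqrt{\frac{N\ln N}{S}}\,\limsup_{t\to\infty}r_{\max}(t).$$

Some restriction on $\lambda$ is necessary, although none is stated in [1, Theorem 4]. For $I=K=D=1$, $\hat f(x)=x$, $g=2$ and large $S$, the limiting residual is close to $2\lambda/(1+\lambda)$.

For analytic models the residual vanishes. The solution need not be isolated, and no global assumption is needed.

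**Theorem 2.** *Let $\lambda=0$ and $r(w^*)=0$. Suppose that $\hat f$ is real analytic near the points $w^*_{\mathbf k}$ and that $\kappa:=\kappa_0(w^*)>0$. For each $\varepsilon>0$ there are $\rho_0,N_0>0$, depending only on $I,K,D,\hat f,g,w^*,\varepsilon$, such that the following holds. If $N\ge N_0$, (2) holds, and $|v(0)-\bar w^*|_\infty\le\rho_0$, then with probability at least $1-N^{-\varepsilon/2}$ the flow converges and*
$$\delta_{\max}(t)\to0,\qquad r_{\max}(t)\to0.$$

The limit thus predicts all $N^I$ labels exactly. The leading constant in (2) is sharp.

**Theorem 3.** *In the setting of Theorem 2, let $\hat f$ be affine near each $w^*_{\mathbf k}$. Fix $\varepsilon\in(0,1)$ and let $S\le(1-\varepsilon)\kappa^{-1}N\ln N$. For every $\rho>0$ there is a deterministic initialization with $|v(0)-\bar w^*|_\infty\le\rho$ such that, with probability $1-O(N^{-\varepsilon})$,*
$$\delta_{\max}(t)\ge\delta_{\max}(0)>0\quad\text{for all }t.$$
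*For arbitrary $\hat f\in C^2$, the same holds throughout the lifetime of the flow if $S\le(1-\varepsilon)N\ln N$.*

Theorems 2 and 3 determine the threshold for ReLU networks away from their kinks. For equal class sizes, $\kappa\ge K^{1-I}$, so $(1+\varepsilon)K^{I-1}N\ln N$ samples always suffice in Theorem 2. This is asymptotically within a factor $4(1+\varepsilon)$ of the worst-case identifiability lower bound [1, Theorem 2]. If, in addition, the gradients are in general position, then $\kappa=1-(D-1)K^{1-I}$.

We next start far from a solution. Following [1], we call $\hat f$ *slot-wise linear* if it is affine in each slot separately.

**Theorem 4.** *Let $\hat f$ be slot-wise linear and fix $A>0$. There are $C,N_0$, depending only on $I,K,D,\hat f,g,A$, such that the following holds. Let $\lambda>0$, $|v(0)|_\infty\le B$ and $\Xi=2+B+\lambda+\lambda^{-1}$. If $N\ge N_0$ and $S\ge\Xi^CN\ln N$, then with probability at least $1-N^{-A}$,*
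$$\delta_{\max}(t)\le\exp(-\lambda t)\,\delta_{\max}(0)+\Xi^C\sqrt{\frac{N\ln N}{S}}\qquad\text{for all }t\ge0.$$

For fixed $\lambda$, order $N\ln N$ samples therefore suffice for uniform or truncated normal initialization at any fixed scale. For standard Gaussian initialization, $B=O(\sqrt{\ln N})$ with high probability, and $N\operatorname{polylog}N$ samples suffice. The error term has the optimal dependence on $N$ and $S$.

**Example 1.** Take $I=K=2$, $D=1$, equal class sizes, $\hat f(x_1,x_2)=x_1$ and $g(\mathbf k)=(-1)^{k_1+k_2}$. Fix $\lambda>0$ and let $d\ge C\ln N$. A token of slot 1 that is seen $n_a\asymp d$ times converges to $Z_a/(n_a+\lambda d)$, where $Z_a$ is a sum of $n_a$ fair signs. Given the $n_a$, these sums are independent. For small $c$, each of the events $\pm Z_a\ge c\sqrt{d\ln N}$ has probability at least $N^{-1/2}$. With high probability both occur within one class, and then $\lim_t\delta_{\max}\ge c'\zeta$.

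**Proof idea and overview.** Fix a token $a$ and the samples that avoid it. The flow contracts in the Euclidean norm, up to the effect of finitely many class statistics. Changing the samples that contain $a$ perturbs the vector field by $O(1)$. It follows that all reachable states, over all times and all regular choices of these samples, lie in $N^{O(1)}$ sets of bounded diameter. This cover does not depend on the samples containing $a$, so order $\ln N$ of them support a union bound over it.

The covering argument adapts the squeezing construction of exponential attractors [8]; see [9] for a survey. Conditioning on the samples that avoid a token comes from leave-one-out analysis [2], and expanding around the class means comes from [1]. Theorem 2 also uses a version of the Łojasiewicz argument [10] that is uniform in $N$.

**Discussion of assumptions.** Unlike [1], we do not track explicit powers of $K$ and $\lambda$, and we keep $\hat f$ fixed in time. Our exceptional event may depend on the initialization. As in [1], the local results start near a solution, and the global result does not assert that different classes separate.

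## 4 Conclusion

Gradient flow keeps classes together at the information-theoretic order $N\ln N$. Near an exact solution, the leading constant is governed by the least visible displacement of a single token. It remains open to remove the extra logarithms for Gaussian initialization and to determine when distinct classes separate from a random start.

## References

[1] S. Buchholz. Learning partitions from context. NeurIPS, 2024.

[2] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. arXiv:1711.10467.

[3] J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. arXiv:2402.06756.

[4] C. Cai, G. Li, H. V. Poor, Y. Chen. Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436.

[5] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.

[6] C. Huang, Y. Gu. From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.

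[7] H. Hamaguchi, S. Tanigawa. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504.

[8] A. Eden, C. Foias, B. Nicolaenko, R. Temam. *Exponential Attractors for Dissipative Evolution Equations.* 1994.

[9] R. Czaja, S. Sonner. A panoramic view of exponential attractors. arXiv:2506.10388.

[10] K. Kurdyka. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48, 1998.

[11] A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

[12] J. Friedman, J. Kahn, E. Szemerédi. On the second eigenvalue of random regular graphs. STOC, 1989.

[13] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84, 1996.

# Supplementary Material

Appendix A fixes notation, and Appendix B contains the covering argument. Appendix C bounds the loss gradient, and Appendix D proves the theorems. The concentration estimates and an analytic lemma are proved in Appendices E and F.

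## A Notation and Regular Datasets

Throughout, $d\ge\ln N$ and $N$ is sufficiently large. Constants $c,C$ may change from line to line, but never depend on $N$, $S$ or $\Pi$.

Let $Pv=\bar w$ and $Qv=\delta$. These are orthogonal projections, and we call $x$ *centered* if $Px=0$. For functions of a sample, $\mathbb E$ averages over a fresh uniform $e$, and $\mathbb E_a$ conditions on $a\in e$. Let $n_a(\mathbf k)$ count the samples of type $\mathbf k$ containing $a$, and let $\bar n_a(\mathbf k)$ be its expectation.

A *test function* is a scalar or $D\times D$ matrix-valued function $\phi(e,y)$, defined for $y\in(\mathbb R^{D'})^V$ with $|y|_\infty\le1$, such that
$$|\phi(e,y)|\le1,\qquad|\phi(e,y)-\phi(e,y')|\le|y_e-y'_e|. \tag{3}$$

**Lemma 1.** *Fix $A>0$ and a finite list of matrix-valued test functions. With probability at least $1-N^{-A}$, the dataset is regular in the following sense.*

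*(R1) Each token lies in $d(1+O(\zeta))$ samples. Each pair of tokens lies in at most $d/\sqrt{\ln N}$ samples.*

*(R2) $\sum_{a,\mathbf k}|n_a(\mathbf k)-\bar n_a(\mathbf k)|\le CN\sqrt d$.*

*(R3) For every listed $\Phi$, all $i\ne j$, all $|y|_\infty\le1$ and all $h\in(\mathbb R^D)^V$,*
$$\Big|\frac1d\sum_e\langle h_{e_i},\Phi(e,y)h_{e_j}\rangle-N\,\mathbb E\langle h_{e_i},\Phi(e,y)h_{e_j}\rangle\Big|\le Cd^{-1/16}|h|^2.$$
*The constants and the lower bound on $N$ depend only on $A,I,K,D,D'$ and the length of the list.*

The proof is in Appendix E. We will often use that (R1) implies $d^{-1}\sum_e|h_e|^2\le C|h|^2$.

## B Covering the Reachable States

Two datasets are *$a$-equivalent* if the samples containing $a$ have the same indices in both, and all other samples coincide. Let $\mathcal G$ be a set of datasets satisfying (R1). Suppose that each $\mathcal D\in\mathcal G$ is assigned a set $\mathcal X(\mathcal D)\subset\{x:|x|_\infty\le1\}$.

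For $H\ge1$, call this assignment *$H$-thin* if, for every token $a$ and every $a$-equivalence class $\mathcal C$, the union $\bigcup_{\mathcal D\in\mathcal C\cap\mathcal G}\mathcal X(\mathcal D)$ splits into at most $N^H$ sets of diameter at most $H$.

**Lemma 2.** *Let $\Lambda\ge\max(2,m)$. Consider a family of $C^1$ curves $(x(t),\pi(t))\in\mathbb R^n\times\mathbb R^m$, each defined on a time interval starting at $0$. Suppose that they share the value $x(0)$ and satisfy $|x|,|\dot x|\le\Lambda N^2$.*

*For any two curves, possibly equal, and any two times $t,t'$, let $h=x(t)-x'(t')$ and $q=\pi(t)-\pi'(t')$, and let $\dot h,\dot q$ be the corresponding differences of velocities. Assume that*
$$|q|\le\Lambda|h|,\qquad|\dot q|\le\Lambda(|h|+1),\qquad\langle h,\dot h\rangle\le-\Lambda^{-1}|h|^2+\Lambda(|q|+1)|h|. \tag{4}$$
*Then the set of all states $x(t)$ splits into at most $N^H$ sets of diameter at most $H$, where $H=C\Lambda^6$ and $C$ is absolute.*

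*Proof.* Put $\tau=1/(16\Lambda^3)$. Consider curve segments of duration at most $\tau$ whose starting states have diameter at most $\rho$, where $\rho\ge8\Lambda^2$. Their starting values of $\pi$ lie in a cube of side $\Lambda\rho$. Subdividing this cube gives at most $J=(9\Lambda^4)^m$ groups, within each of which $|q|\le\rho/(8\Lambda^2)$ initially.

Compare two segments in one group. While $|h|\le\rho$, we have $|\dot q|\le2\Lambda\rho$ and hence $|q|\le\rho/(4\Lambda^2)$. By (4), wherever $h\neq0$,
$$\frac{\mathrm d}{\mathrm dt}|h|\le-\frac{|h|-\rho/2}{\Lambda}.$$
Thus the diameter of a group never exceeds $\rho$, and after time $\tau$ it is at most $(1-\frac1{64\Lambda^4})\rho$.

Let $n_*=\lceil128\Lambda^4\ln N\rceil$. Apply this subdivision $n_*$ times to the family of all segments of duration $n_*\tau$, with arbitrary starting times. Their starting states have diameter at most $2\Lambda N^2$. Their final states therefore split into $J^{n_*}\le N^{C\Lambda^6}$ groups of diameter at most $8\Lambda^2$. This covers all times $t\ge n_*\tau$.

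Round each earlier time down to a multiple of $N^{-2}$, which moves the state by at most $\Lambda$. There are at most $C\Lambda N^3$ such multiples. For each, start the subdivision at time $0$ with $\rho=8\Lambda^2$, which is allowed because $x(0)$ is common to all curves. This again gives at most $J^{n_*}$ groups. ∎

For a token $a$ in slot $i$, define $\Sigma_a(x)=d^{-1}\sum_{e\ni a}\sum_{j\ne i}|x_{e_j}|$.

**Lemma 3.** *Let $\mathcal X$ be $H$-thin and fix $A>0$. Outside an event of probability at most $N^{-A}$, each of the following holds for all $a$ and all $x\in\mathcal X(\mathcal D)$ whenever $\mathcal D\in\mathcal G$.*

*(a) For a given scalar test function $\phi$,*
$$\Big|\frac1d\sum_{e\ni a}\phi(e,x)-\mathbb E_a\phi(e,x)\Big|\le CH\zeta.$$
*Neither $C$ nor the lower bound on $N$ depends on $H$ or $\phi$.*

*(b) For a given $\eta>0$, we have $\Sigma_a(x)\le\eta+C_{\eta,H}|x|_N$, provided that $N\ge N_0(\eta,H)$.*

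*Proof.* Fix $a$ and condition on an $a$-equivalence class that meets $\mathcal G$. The $m=d(1+O(\zeta))$ samples containing $a$ are now independent and uniform among such samples, while the covering sets are deterministic. Put $\nu=(H+A+2)\ln N$.

For (a), apply Lemma 6 of Appendix E to each covering set. Except with probability $2\exp(-\nu)$, the error on that set is at most $C(H+\sqrt\nu)\sqrt m/d+C\zeta\le CH\zeta$.

For (b), pick a point $z$ in each covering set. The variable $Y=\sum_{j\ne i}|z_{e_j}|$ lies in $[0,I]$ and has mean at most $I|z|_N$. By convexity, $\ln\mathbb E_a\exp(sY)\le\exp(sI)|z|_N$ for $s>0$. Markov's inequality with $s=2(H+A+2)/\eta$ gives, except with probability $\exp(-\nu)$,
$$\Sigma_a(z)\le\frac{\nu+m\exp(sI)|z|_N}{sd}\le\frac\eta2+C_{\eta,H}|z|_N.$$
If $|x-z|\le H$, then Cauchy–Schwarz and both parts of (R1) give $\Sigma_a(x-z)\le CH(\ln N)^{-1/4}$. Also $|z|_N\le|x|_N+H/\sqrt N$. For large $N$, these errors contribute at most $\eta/2$.

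A union bound over the $IN$ tokens and the $N^H$ sets finishes both proofs. ∎

Part (b) requires no large constant in $d\ge\ln N$. This is what allows us to reach the sharp threshold.

## C Bounds for the Loss Gradient

Let $W$ be a compact set on which $\kappa_\gamma\ge\kappa$, and assume (2). Positive values of $\kappa_\gamma$ are at least $(2K)^{1-I}$, so we may assume $\kappa\ge(2K)^{1-I}$. Define
$$U(\sigma)=\{v:\ w\in W,\ \delta_{\max}+r_{\max}\le\sigma\}.$$
We will show that the flow stays in $U(\sigma_0)$ for a small constant $\sigma_0$. Multiplying $\hat f$ by a cutoff equal to one near all $w_{\mathbf k}$ with $w\in W$, we may therefore assume that $\hat f$ and its first two derivatives are globally bounded. By (R1), $G$ is then $C$-Lipschitz.

Write $b_{\mathbf k}=\nabla\hat f(w_{\mathbf k})$, with blocks $b_{\mathbf k,i}$. For $a$ in slot $i$, set
$$\Gamma_a=\frac1d\sum_{\mathbf k}n_a(\mathbf k)\,b_{\mathbf k,i}b_{\mathbf k,i}^\top,$$
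and define $\bar\Gamma_a$ in the same way with $\bar n_a$.

Fix $a$ and a set of types whose probability under $\mathbb E_a$ is at least $\kappa$. The number of samples of these types containing $a$ is binomial with mean $m\ge\kappa d\ge(1+\varepsilon)\ln N$. For small $s=s(\varepsilon)\in(0,1)$, Chernoff's bound shows that it is below $sm$ with probability at most
$$\exp\big(-m(1-s+s\ln s)\big)\le N^{-1-3\varepsilon/4}.$$
There are $O(N)$ such counts. Let $\mathcal G$ consist of the datasets for which none is this small, and which are regular for the test functions $\mathbf 1\{\Pi e=\mathbf k\}$ times a matrix unit. Taking $A=\varepsilon$ in Lemma 1 gives $\mathbb P(\mathcal D\notin\mathcal G)=O(N^{-3\varepsilon/4})$. On $\mathcal G$, Definition 1 yields
$$\Gamma_a\succeq2\mu,\qquad\bar\Gamma_a\succeq2\mu\qquad\text{for all }a\in V,\ w\in W, \tag{5}$$
where $2\mu=s(2K)^{1-I}\gamma^2$.

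To treat all scales together, let $\theta=(w,y,\sigma)\in W\times[-1,1]^{K^I}\times(0,\sigma_0]$ and define
$$R^\theta_{\mathbf k}(\xi)=y_{\mathbf k}+\int_0^1\langle\nabla\hat f(w_{\mathbf k}+s\sigma\xi),\xi\rangle\,\mathrm ds,\qquad F^\theta(x)=\frac1{2d}\sum_eR^\theta_{\Pi e}(x_e)^2.$$
If $y=r(w)/\sigma$, then $N\mathcal L(\bar w+\sigma x)=\sigma^2F^\theta(x)$.

**Lemma 4.** *For small $\sigma_0$ and $\mathcal D\in\mathcal G$, every $F^\theta$ is $\mu$-strongly convex on the centered $x$ with $|x|_\infty\le1$. Moreover, for $v\in U(\sigma_0)$,*
$$N^{-1}\langle G(v),\delta\rangle\ge\big(\mu|\delta|_N-Cd^{-1/4}r_{\max}\big)|\delta|_N, \tag{6}$$
$$c\,(r_{\max}+|\delta|_N)\le\sqrt{\mathcal L(v)}\le C\,(r_{\max}+|\delta|_N). \tag{7}$$

*Proof.* Since $\nabla R^\theta_{\mathbf k}(\xi)=\nabla\hat f(w_{\mathbf k}+\sigma\xi)$, the Hessian of $\frac12(R_{\mathbf k}^\theta)^2$ is $b_{\mathbf k}b_{\mathbf k}^\top+O(\sigma)$. The Hessian form of $F^\theta$ in a centered direction $h$ is therefore
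$$\sum_a\langle h_a,\Gamma_ah_a\rangle+\frac1d\sum_e\sum_{i\ne j}\langle b_{\Pi e,i},h_{e_i}\rangle\langle b_{\Pi e,j},h_{e_j}\rangle+O(\sigma)|h|^2.$$
Given its type, a fresh sample has independent tokens, each uniform in its class. The middle term thus has population value zero, and it is $O(d^{-1/16})|h|^2$ by (R3). Now (5) gives strong convexity.

By (R1) and (R2), $\sum_{a,\mathbf k}(n_a(\mathbf k)-\bar n_a(\mathbf k))^2\le CNd^{3/2}$. Since $\bar n_a(\mathbf k)$ is constant on classes and $\delta$ is centered,
$$|\langle G(\bar w),\delta\rangle|=\frac1d\Big|\sum_{a=(i,n)}\sum_{\mathbf k}(n_a(\mathbf k)-\bar n_a(\mathbf k))\,r_{\mathbf k}\langle b_{\mathbf k,i},\delta_a\rangle\Big|\le CNd^{-1/4}r_{\max}|\delta|_N.$$
Together with strong convexity, this proves (6), and also
$$\mathcal L(v)\ge\mathcal L(\bar w)-Cd^{-1/4}r_{\max}|\delta|_N+\tfrac\mu2|\delta|_N^2.$$
By (R2), each type has empirical frequency $\hat p_{\mathbf k}\ge c$. Hence $\mathcal L(\bar w)\ge cr_{\max}^2$, and the lower bound in (7) follows. The upper bound follows from $|\hat f(v_e)-g(\Pi e)|\le r_{\max}+C|\delta_e|$ and (R1). ∎

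For $v\in U(\sigma)$ and a sample of type $\mathbf k$, Taylor expansion gives
$$\nabla_i\ell_{\mathbf k}(v_e)=\big(r_{\mathbf k}+\langle b_{\mathbf k},\delta_e\rangle\big)b_{\mathbf k,i}+O(\sigma\delta_{\max}). \tag{8}$$

**Lemma 5.** *There are constants $\eta,\sigma_0>0$ such that the following holds on $\mathcal G$ for every $C'>0$. If $v\in U(\sigma)$, $0<\sigma\le\sigma_0$, and $x=\delta/\sigma$ satisfies $\Sigma_a(x)\le\eta+C'|x|_N$, then*
$$|(QG(v))_a-\Gamma_a\delta_a|\le\tfrac12\mu\sigma+C(1+C')\sqrt{\mathcal L(v)}.$$

*Proof.* Summing (8) over $e\ni a$ gives
$$|G_a-\Gamma_a\delta_a|\le C\big(r_{\max}+\Sigma_a(\delta)+\sigma^2\big).$$
Moreover,
$$|(PG)_a|\le\frac CS\sum_e|\hat f(v_e)-g(\Pi e)|\le C\sqrt{\mathcal L}.$$
Use (7), and choose $\eta$ and $\sigma_0$ so that $C(\eta+\sigma_0)\le\mu/2$. ∎

## D Proofs of the Main Results

The next two propositions use the setting of Appendix C, with $\lambda\le1$. We apply Lemma 3 a bounded number of times, with $A=\varepsilon$ and with $\eta$ from Lemma 5. All exceptional events together then have probability at most $N^{-\varepsilon/2}$.

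**Proposition 1.** *There is $C_*\ge1$ with the following property. Let $w(0)\in W$ and $\delta_{\max}(0)+r_{\max}(0)+\sqrt\lambda\le\rho$, where $1/N\le\rho\le\sigma_0/C_*$. Put $\sigma=C_*\rho$, and let $T$ be the exit time from $U(\sigma)$. Outside the exceptional event, $\delta_{\max}+r_{\max}\le\sigma/2$ up to time $T$. In particular, either $T=\infty$ or $w(T)\in\partial W$.*

*Proof.* First let $\sigma\in[\rho,\sigma_0]$ be arbitrary. No constant below depends on $\sigma$ or $\rho$.

Let $G,G'$ belong to two $a$-equivalent datasets in $\mathcal G$, and let $v,v'\in U(\sigma)$. At most $Cd$ samples differ, and each has loss gradient $O(\sigma)$. Hence
$$|G(v')-G'(v')|\le C\sigma. \tag{9}$$
Compare $v$ and $v'$ through the point $\bar w+\delta'$. Lemma 4 gives
$$\langle G(v)-G(\bar w+\delta'),\delta-\delta'\rangle\ge\mu|\delta-\delta'|^2.$$
The remaining terms are controlled by the Lipschitz property of $G$, so
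$$\langle G(v)-G(v'),v-v'\rangle\ge\mu|v-v'|^2-C|P(v-v')|\,|v-v'|. \tag{10}$$

Consider the flows, stopped at their exit times, for all datasets of $\mathcal G$ in one $a$-equivalence class. Put $x=v/\sigma$ and $\pi=Px$, which takes values in a space of dimension $IKD$. By (9), (10) and the Lipschitz property, (4) holds with a constant $\Lambda$. Also $|x|,|\dot x|\le C\sqrt N/\sigma\le CN^2$. Applying Lemma 2 and projecting by $Q$ shows that
$$\mathcal X(\mathcal D)=\{\delta(t)/\sigma:t\le T\}$$
is $H$-thin for a constant $H$.

Energy monotonicity and (7) give $\mathcal L(v(t))\le C\rho^2$, and hence $r_{\max}(t)\le C\rho$ for $t\le T$. Since $\dot\delta=-QG-\lambda\delta$, Lemma 3(b), Lemma 5 and (5) imply
$$\frac{\mathrm d}{\mathrm dt}|\delta_a|\le-2\mu|\delta_a|+\tfrac12\mu\sigma+C\rho$$
wherever $\delta_a\ne0$. Thus $\delta_{\max}+r_{\max}\le\sigma/4+C_1\rho$ up to time $T$, with $C_1\ge1$ independent of $\sigma$. Take $C_*=4C_1$. ∎

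**Proposition 2.** *For small $\sigma_0$, outside the exceptional event, every stationary point of (1) in $U(\sigma_0)$ satisfies $\delta_{\max}\le C\zeta r_{\max}$.*

*Proof.* For such a point, put $\sigma=\delta_{\max}+r_{\max}$. We may assume $\sigma>0$. Let $x=\delta/\sigma$ and $\theta=(w,r(w)/\sigma,\sigma)$, so that
$$Q\nabla F^\theta(x)+\lambda x=0.$$
Suppose that $(x',\theta')$ arises in the same way from an $a$-equivalent dataset in $\mathcal G$, with rescaled loss $\tilde F$. Strong convexity gives
$$\mu|x-x'|\le|\nabla F^\theta(x')-\nabla\tilde F^{\theta'}(x')|\le C\big(1+\sqrt N|\theta-\theta'|\big).$$
The last step holds because at most $Cd$ samples differ, and $R^\theta_{\mathbf k}\nabla R^\theta_{\mathbf k}$ is bounded and Lipschitz in $\theta$.

The parameter $\theta$ ranges over a bounded set of fixed dimension. Dividing this set into cells of diameter $N^{-1/2}$ shows that the sets of all such $x$ form an $H$-thin assignment, with $H$ constant.

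Stationarity and (6) give $|\delta|_N\le Cr_{\max}$, so $\sqrt{\mathcal L}\le Cr_{\max}$. Lemma 3(b), Lemma 5 and (5) now give $\delta_{\max}\le\sigma/4+Cr_{\max}$. Therefore
$$\sigma\le Cr_{\max}. \tag{11}$$

Next apply Lemma 3(a) to $\mathbf 1\{\Pi e=\mathbf k\}$ and to its products with the coordinates of $x_e$. Since $\delta$ is centered, (8) yields
$$G_a=\frac1d\sum_{\mathbf k}\bar n_a(\mathbf k)\,r_{\mathbf k}b_{\mathbf k,i}+\bar\Gamma_a\delta_a+O(H\zeta\sigma)+O(\sigma_0\delta_{\max}).$$
Both the first term and $\bar\Gamma_a$ are constant on classes. Applying $Q$ to $G+\lambda v=0$ and using (5), we obtain
$$2\mu\delta_{\max}\le CH\zeta\sigma+C\sigma_0\delta_{\max}.$$
For small $\sigma_0$, the claim follows from (11). ∎

*Proof of Theorem 1.* Take $W$ from Assumption 1, with $\sigma_0<r_0$ and $\rho_0=\sigma_0/C_*$. Points with $r_{\max}<r_0$ are interior to $W$. Proposition 1 therefore gives $T=\infty$ and the first bound.

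Choose times tending to infinity along which $\delta_{\max}$ tends to its limit superior and $v$ converges. Every accumulation point of a bounded gradient trajectory is stationary. Proposition 2, applied to this limit, gives the second bound. ∎

*Proof of Theorem 2.* We first choose $W$. For each $i,k$, consider the finitely many sets of types with $k_i=k$ whose gradients $\nabla_i\hat f(w^*_{\mathbf k})$ span $\mathbb R^D$. By compactness, there are $\gamma>0$ and a closed ball $W$ around $w^*$ such that each of these sets satisfies
$$\max_{\mathbf k}|\langle u,\nabla_i\hat f(w_{\mathbf k})\rangle|>\gamma\qquad\text{for all }w\in W,\ |u|=1.$$
For given $w\in W$ and $u$, the types with $|\langle u,\nabla_i\hat f(w_{\mathbf k})\rangle|\le\gamma$ thus fail to span at $w^*$. Their complement has probability at least $\kappa_0(w^*)$. Hence $\kappa_\gamma\ge\kappa$ on $W$. Shrink $W$ so that $\hat f$ is analytic near all $w_{\mathbf k}$ with $w\in W$.

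We claim that, for small $\sigma_0$ and some $\alpha\in[0,1)$ independent of $N$,
$$|G(v)|_N\ge c\,\mathcal L(v)^{(1+\alpha)/2}\qquad\text{for }v\in U(\sigma_0),\ \mathcal D\in\mathcal G. \tag{12}$$
Let $c_1>0$ be a small constant. If $|\delta|_N\ge c_1|r|$, then (6) and (7) give $|G|_N\ge c\sqrt{\mathcal L}$ for large $N$, which suffices.

Otherwise, define
$$z_{\mathbf k}=\frac1S\sum_{e:\,\Pi e=\mathbf k}\big(\hat f(v_e)-g(\mathbf k)\big)=\hat p_{\mathbf k}r_{\mathbf k}+O(|\delta|_N).$$
For small $c_1$, we have $\langle z,r\rangle\ge c|r|^2$ and $c|r|\le|z|\le C|r|$. Differentiating in $w$ with $\delta$ fixed gives
$$\nabla_w\mathcal L(\bar w+\delta)=Dr(w)^\top z+O(\sqrt{\mathcal L}\,|\delta|_N)=Dr(w)^\top z+O(|r|^2).$$
The left side has norm at most $C|G|_N$. Lemma 7 of Appendix F, applied to $z/|z|$, gives $|Dr^\top z|\ge c|r|^{1+\alpha}$. Since $\alpha<1$, this dominates the error for small $\sigma_0$. Together with (7), this proves (12).

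If $|v(0)-\bar w^*|_\infty\le\rho_0$, Proposition 1 applies with $\rho=C\rho_0$. Since $\dot{\mathcal L}=-|G|_N^2$, (12) gives
$$-\frac{\mathrm d}{\mathrm dt}\mathcal L^{(1-\alpha)/2}\ge c|\dot v|_N$$
while $\mathcal L>0$. If $\mathcal L=0$, the flow is stationary. Hence
$$\int_0^T|\dot v|_N\,\mathrm dt\le C\rho_0^{1-\alpha}.$$
For small $\rho_0$, the class means cannot reach $\partial W$, so $T=\infty$. The trajectory has finite length and converges to a stationary point. By (12) its loss is zero, and by (7) it has $r=0$ and $\delta=0$. ∎

*Proof of Theorem 3.* Let $i,k,u$ attain $\kappa_0(w^*)$. Choose disjoint sets $X_+,X_-$ of $\lfloor N/(4K)\rfloor$ tokens in that class. Starting from $\bar w^*$, displace the tokens of $X_\pm$ by $\pm\rho'u$, where $0<\rho'\le\rho$. Then $\delta_{\max}(0)=\rho'$.

Near $\bar w^*$, the loss is a convex quadratic minimized at $\bar w^*$, so $|v-\bar w^*|$ is nonincreasing there. Taking $\rho'\sqrt N$ small thus keeps the flow in the region where $\hat f$ is affine, for every dataset.

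Call $a\in X_\pm$ *blind* if every sample containing it has a type with $\langle u,\nabla_i\hat f(w^*_{\mathbf k})\rangle=0$. For a blind token, $\langle u,v_a\rangle$ is constant in time.

A token is blind with probability $(1-\kappa/N)^S\ge cN^{-1+\varepsilon}$. Two given tokens are both blind with probability $(1-2\kappa/N)^S\le(1-\kappa/N)^{2S}$. The number of blind tokens in each of $X_\pm$ therefore has mean at least $cN^\varepsilon$ and variance at most its mean. By Chebyshev's inequality, both sets contain a blind token with probability $1-O(N^{-\varepsilon})$. These two tokens stay at distance at least $2\rho'$, so $\delta_{\max}(t)\ge\rho'$.

For general $\hat f$, apply the same count to tokens that occur in no sample. These never move. ∎

*Proof of Theorem 4.* Write $\mathsf P$ for a quantity bounded by a constant power of $\Xi$, possibly different at each occurrence. The initial energy is at most $\mathsf P$. Hence the flow exists for all time, and $|w(t)|\le C|v(t)|_N\le\mathsf P$ for every dataset.

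Initially $\delta_{\max}\le2B$. Let $T$ be the first time at which $\delta_{\max}=2B+1$. Up to time $T$, we have $|v|_\infty\le B'$ for a deterministic $B'\in[1,\mathsf P]$.

Let $\mathsf m(v)$ list the class averages of $v_a$ and $v_av_a^\top$. Each $\ell_{\mathbf k}$ is a convex polynomial of degree at most two in each slot separately. The tokens of a fresh sample are independent given its type. For $a$ in slot $i$, it follows that
$$\mathbb E_a\nabla_i\ell_{\Pi e}(\xi,v_{e,-i})=M_a(\mathsf m(v))\,\xi+\beta_a(\mathsf m(v)),\qquad M_a(\mathsf m(v))\succeq0. \tag{13}$$
Here $(\xi,v_{e,-i})$ is $v_e$ with its $i$-th entry replaced by $\xi$. The functions $M_a$ and $\beta_a$ depend on $a$ only through its class, and they are polynomials of bounded degree with bounded coefficients.

Let $|v|_\infty,|v'|_\infty\le B'$ and $h=v-v'$. Convexity in slot $i$ gives
$$\langle G(v)-G(v'),h\rangle\ge\frac1d\sum_e\sum_i\big\langle h_{e_i},\nabla_i\ell_{\Pi e}(v'_{e_i},v_{e,-i})-\nabla_i\ell_{\Pi e}(v'_e)\big\rangle. \tag{14}$$
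The right side equals $d^{-1}\sum_e\sum_{i\ne j}\langle h_{e_i},\Phi^{ij}h_{e_j}\rangle$, where
$$\Phi^{ij}=\int_0^1\nabla^2_{ij}\ell_{\Pi e}(v'_{e_i},v'_{e,-i}+sh_{e,-i})\,\mathrm ds.$$
After division by $\mathsf P$, these are test functions of $(v,v')/(2B')$. Let $\mathcal G$ be the datasets that are regular for this list.

By (R3), replacing the right side of (14) by its population value costs at most $\mathsf Pd^{-1/16}|h|^2$. This is at most $\frac\lambda2|h|^2$ if the exponent in the sample size condition is large enough. By (13), the population value has modulus at most $\mathsf P\sqrt N\,|\mathsf m(v)-\mathsf m(v')|\,|h|$. With $\pi(v)=\sqrt N\,\mathsf m(v)$ and $q=\pi(v)-\pi(v')$, we conclude that
$$\langle G(v)-G(v'),h\rangle\ge-\tfrac\lambda2|h|^2-\mathsf P|q||h|. \tag{15}$$

Now compare stopped flows for $a$-equivalent datasets in $\mathcal G$. By (R1), their vector fields differ by at most $\mathsf P$ in Euclidean norm. They are also $\mathsf P$-Lipschitz, and $|\dot v|_\infty\le\mathsf P$. Thus $|\dot h|\le\mathsf P(|h|+1)$. Cauchy–Schwarz gives
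$$|q|\le CB'|h|,\qquad|\dot q|\le C\big(B'|\dot h|+|\dot v|_\infty|h|\big)\le\mathsf P(|h|+1).$$
Finally, (1) and (15) give
$$\langle h,\dot h\rangle\le-\tfrac\lambda2|h|^2+\mathsf P(|q|+1)|h|.$$
Lemma 2 applies with $\Lambda\le\mathsf P$. Hence $\{v(t)/B':t\le T\}$ is $H$-thin with $H\le\mathsf P$.

Apply Lemma 3(a) to the coordinates of $\nabla_i\ell_{\Pi e}(B'x_e)/\mathsf P$. Using $A+1$ in Lemmas 1 and 3, we obtain, with probability at least $1-N^{-A}$,
$$G_a(v(t))=M_av_a+\beta_a+O(\mathsf P\zeta)\qquad\text{for all }a\text{ and }t\le T.$$
Subtracting class averages yields $\dot\delta_a=-(M_a+\lambda)\delta_a+O(\mathsf P\zeta)$. Since $M_a\succeq0$,
$$\delta_{\max}(t)\le\exp(-\lambda t)\,\delta_{\max}(0)+\mathsf P\zeta/\lambda\qquad(t\le T).$$
For a sufficiently large exponent in the sample size condition, the last term is less than one. Hence $T=\infty$, which proves the theorem. ∎

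## E Concentration of Dataset Statistics

We use Maurer's vector contraction inequality [11]. Suppose that real functions $\psi_s$ and vector-valued functions $\varphi_s$ on a countable set satisfy $\psi_s(y)-\psi_s(y')\le|\varphi_s(y)-\varphi_s(y')|$. Then
$$\mathbb E\sup_y\sum_s\epsilon_s\psi_s(y)\le\sqrt2\,\mathbb E\sup_y\sum_s\langle\boldsymbol\epsilon_s,\varphi_s(y)\rangle,$$
where the $\epsilon_s$ and the coordinates of the $\boldsymbol\epsilon_s$ are independent fair signs.

**Lemma 6.** *Let $e^1,\dots,e^m$ be i.i.d. samples with any law. Let $\phi$ be scalar and satisfy (3) on a set $\mathcal Y\subset(\mathbb R^{D'})^V$ of diameter at most $H$. For $\nu>0$, with probability at least $1-2\exp(-\nu)$,*
$$\sup_{y\in\mathcal Y}\Big|\sum_s\big(\phi(e^s,y)-\mathbb E\phi(e^s,y)\big)\Big|\le C_{I,D'}(H+\sqrt\nu)\sqrt m.$$

*Proof.* By continuity, we may take $\mathcal Y$ countable. Fix $y^0\in\mathcal Y$. Symmetrization and Maurer's inequality bound the expectation of each one-sided supremum by
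$$2\sqrt2\,\mathbb E\sup_y\sum_s\langle\boldsymbol\epsilon_s,(y-y^0)_{e^s}\rangle.$$
The sum has the form $\langle Z,y-y^0\rangle$ with $\mathbb E|Z|^2=mID'$, so the display is at most $2\sqrt2H\sqrt{mID'}$. Changing one sample changes either supremum by at most $2$. McDiarmid's inequality finishes the proof. ∎

*Proof of Lemma 1.* We use that a binomial variable satisfies $\mathbb P(X\ge t)\le(3\mathbb EX/t)^t$. With mean $d/N$ and $t=d/\sqrt{\ln N}$, this gives the pair bound in (R1). The token bound follows from Bernstein's inequality.

The sum in (R2) has expectation $O(N\sqrt d)$, and one sample changes it by at most $2I$. McDiarmid's inequality gives (R2) except with probability $\exp(-cN)$.

For (R3), we separate small and large coordinates in the spirit of Kahn and Szemerédi [12]. Put $\beta=d^{-1/8}$. We first show that, with the required probability,

$(*)$ every $X\subset V$ with $|X|\le\beta^2N/4$ meets at most $\beta d|X|$ samples in two or more tokens.

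For $|X|=x$, this count has mean at most $dx^2/(2N)$. It exceeds $\beta dx$ with probability at most
$$\big(3x/(2\beta N)\big)^{\beta dx}\le(x/N)^{\beta dx/2}.$$
For large $d$, there are at most $(3IN/x)^x\le(N/x)^{2x}$ such sets. Since $x\ln(N/x)\ge\ln N$ in this range, $(*)$ fails with probability at most $N^{1-\beta d/4}$.

Fix $i\ne j$ and normalize $|h|^2=N$. Let $L=d^{1/5}$ and $X_0=\{a:|h_a|>L\}$, so that $|X_0|\le N/L^2$.

*Small coordinates.* Apply Lemma 6 with $\nu=N$ to $\frac13\langle z_{e_i},\Phi(e,y)z_{e_j}\rangle$ on $\{(y,z):|y|_\infty,|z|_\infty\le1\}$. This set has diameter $O(\sqrt N)$. Taking $z=h\mathbf 1_{V\setminus X_0}/L$ shows that the terms with $e_i,e_j\notin X_0$ contribute at most $CL^2N/\sqrt d=Cd^{-1/10}N$ to (R3).

*Large coordinates.* By independence of $e_i,e_j$ and Cauchy–Schwarz, the remaining population terms are at most $2\sqrt{|X_0|N}\le2N/L$.

For the remaining empirical terms, form the multigraph with one edge $\{e_i,e_j\}$ per sample. Let $X$ consist of $X_0$ and all vertices with more than $\beta d$ edges to $X_0$. By (R1), for large $d$,
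$$|X|\le C|X_0|/\beta\le CNd^{-11/40}\le\beta^2N/4.$$
By $(*)$, every nonempty subset of $X$ induces a graph with a vertex of degree at most $2\beta d$. Removing such vertices successively orients the edges inside $X$ with out-degrees at most $2\beta d$. Orient each remaining edge incident to $X_0$ away from its endpoint outside $X$.

All out-degrees are now at most $2\beta d$, and all in-degrees are at most $Cd$. Cauchy–Schwarz gives
$$\frac1d\sum_{a\to a'}|h_a||h_{a'}|\le C\sqrt\beta\,|h|^2=Cd^{-1/16}N.$$
Adding the three contributions proves (R3). ∎

## F A Łojasiewicz-Type Inequality

We use three standard facts about globally subanalytic sets, that is, sets definable in $\mathbb R_{\rm an}$ [13]. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable families of nonempty sets have definable selections. For a bounded definable curve $w(s)$, $s>0$, there is an integer $m\ge1$ such that $t\mapsto w(t^m)$, for small $t>0$, extends analytically across $0$.

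**Lemma 7.** *Let $r$ be a real analytic map defined near a closed ball $W$, and let $c_0>0$. There are $\alpha\in[0,1)$ and $c,s_0>0$ such that*
$$|Dr(w)^\top z|\ge c|r(w)|^\alpha$$
*whenever $w\in W$, $0<|r(w)|\le s_0$, $|z|=1$ and $\langle z,r(w)\rangle\ge c_0|r(w)|$.*

*Proof.* The admissible pairs $(w,z)$ with $|r(w)|=s$ form a definable family of compact sets. Either these are empty for all small $s>0$, and there is nothing to prove, or they are nonempty for all small $s>0$. In the second case, choose a definable minimizer $(w(s),z(s))$ of $|Dr^\top z|$.

Choose $m$ so that $\tilde w(t)=w(t^m)$ is analytic at $0$. Since $|r(\tilde w(t))|=t^m$ for small $t>0$, we can write $r(\tilde w(t))=t^m\xi(t)$ with $\xi$ analytic. Moreover, $\langle z(t^m),\xi(t)\rangle\ge c_0$. Differentiating $r(\tilde w(t))$ and pairing with $z=z(t^m)$ gives
$$C|Dr^\top z|\ge\langle z,Dr\,\tilde w'(t)\rangle\ge mc_0t^{m-1}-Ct^m.$$
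For small $s=t^m$, the minimum is thus at least $cs^{1-1/m}$. Take $\alpha=1-1/m$. ∎
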